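\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A short equivalence proof for low rank matrix recovery]{A Short Equivalence Proof for Low Rank Matrix Recovery With Flexible Group Sparse Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the equivalence theorem of Yu, Bai and Zhang for low rank matrix recovery. The theorem links a factorized group cardinality problem, its capped relaxation, and a penalized form of that relaxation. We derive all three links from one elementary inequality, without derivatives, stationary points or an exact penalty theorem. The factors may range over any set that contains a solution, and both parameter thresholds improve by a factor of two. This generality is needed: we show that for unrestricted factors the original relaxation threshold is zero, so two of the original links are vacuous, and that the third is false as stated. For bounded factors the threshold is positive, and the equivalence holds without any error bound.
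\end{abstract}

\maketitle

\section{Introduction}

Many tasks in control, learning and imaging ask for a matrix of least rank that fits a few linear measurements. This is the low rank matrix recovery (LRMR) problem
\begin{equation}\label{P}\tag{$\mathrm P$}
\min_{C\in\R^{m\times n}}\rank(C),\quad\text{s.t.}\quad\|\mathscr A(C)-\boldsymbol b\|_2\le\sigma,
\end{equation}
with a linear map $\mathscr A$, a data vector $\boldsymbol b$ and a noise level $\sigma\ge0$.

The classical substitute for the rank is the nuclear norm \cite{CR09,RFP10}. To avoid singular value decompositions, Fan et al.\ \cite{FDCU19} and Jia et al.\ \cite{JFWZ21} wrote $C=XY^T$ and penalized the columns of the factors. Yu, Bai and Zhang \cite{YBZ24} allowed groups of several columns, which gives the flexible group sparse regularizer (FLGSR). They considered a group cardinality problem \eqref{P0}, its relaxation \eqref{Pphi} by a function $\phi$ capped at $\nu>0$, and a penalty problem \eqref{Pmu} with weight $\mu>0$. These are recalled in Section~\ref{sec:equiv}. Their main result is the equivalence of the four problems, stated as four links:
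\begin{itemize}
\item[R1.] \eqref{P} and \eqref{P0} are equivalent \cite[Theorem 3.1]{YBZ24}.
\item[R2.] \eqref{P0} and \eqref{Pmu} are equivalent if $\mu>\beta/\bar\nu$, under further conditions on the slope of $\phi$ and on the residual of the minimizers \cite[Theorem 3.7]{YBZ24}.
\item[R3.] \eqref{Pphi} and \eqref{Pmu} are equivalent if $\phi$ is Lipschitz and $\mu$ is large \cite[Theorem 3.4]{YBZ24}.
\item[R4.] \eqref{P0} and \eqref{Pphi} are equivalent if $0<\nu<\bar\nu$ \cite[Theorem 3.3]{YBZ24}.
\end{itemize}
Here $\bar\nu$ is the threshold \eqref{eq:nubar}, and $\beta$ is the constant of the error bound \eqref{eq:eb}.

This analysis parallels that of Pan and Chen \cite{PC21} for group sparse vectors. Earlier, Le Thi et al.\ \cite{LPLV14} proved exactness of the capped $\ell_1$ relaxation on compact polyhedra. Zhang and Li \cite{ZL16} obtained exact penalties for the unrelaxed $\ell_0$ problem by exploiting its integer values. Li, Bian and Toh \cite{LBT23,LBT26} proved exactness of capped relaxations for factorized models with bounded factors, where the data enter through a loss term rather than a constraint.

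The argument of \cite{YBZ24} has two drawbacks. 1) Each link has a separate proof. Together these proofs use an exact penalty lemma \cite{CLP16}, a global error bound attributed to \cite{LL94}, directional derivatives, a lower bound for stationary points, and nested case distinctions. 2) It relies on the assertions that $\bar\nu>0$ and that the error bound holds. For unrestricted factors the first is always false and the second can be false.

Our contributions are the following.
\begin{itemize}
\item[(1)] We prove one pointwise inequality (Lemma~\ref{lem:key}) that identifies the global minimizers of \eqref{P0}, \eqref{Pphi} and \eqref{Pmu} at once (Theorem~\ref{thm:main}). It holds on any domain of factors containing a solution, including the whole space used in \cite{YBZ24}. It gives R4 for $\nu<2\bar\nu$. With the error bound and $\mu>\beta/(2\bar\nu)$ in addition, it gives the conclusions of R2 and R3.
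\item[(2)] On a compact domain we show that $\bar\nu>0$ and that the error bound can be dropped. This gives a nonvacuous equivalence theorem for every feasible instance with positive minimum rank.
\item[(3)] We say exactly where the original statements need correction. On the whole space the hypotheses of R2 and R4 cannot be met, and no $\nu$ or $\mu$ makes the problems equivalent (Proposition~\ref{prop:scale}). R3 is false as stated (Example~\ref{ex}), so we prove it only under added hypotheses. R1 needs the condition on the group sizes that appears in \cite[Theorem 2.3]{YBZ24}.
\end{itemize}
The proofs use only linear algebra and compactness. The algorithms of \cite{YBZ24} and their convergence are not treated here.

\medskip
\textbf{Notation.} Write $[s]=\{1,\dots,s\}$, $(z)_+=\max\{z,0\}$ and $0^0=0$. Fix positive integers $n_1,\dots,n_s$ with sum $n$. A matrix with $n$ columns is split as $X=[X_1,\dots,X_s]$, where the group $X_i$ has $n_i$ columns. The entrywise $\ell_p$-norm of a matrix, or of a pair of matrices, is $\|\cdot\|_p$. The distance it induces between points or sets is $\dist_p$. We take $p\ge1$, except in Proposition~\ref{prop:scale}, which covers every $p>0$. The spectral norm is $\|\cdot\|_\op$. Finally, $\|X\|_{p,0}=\sum_in_i\|X_i\|_p^0$ is the total width of the nonzero groups of $X$.

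\section{Flexible group sparse regularizer}

\begin{defi}[\cite{YBZ24}]
For $\phi:\R_+\to\R_+$ and any matrix $X$ with $n$ columns, put $\Phi(X)=\sum_{i=1}^sn_i\phi(\|X_i\|_p)$. The FLGSR of $C\in\R^{m\times n}$ is
\[
G_p^\phi(C)=\inf\left\{\tfrac12\bigl(\Phi(X)+\Phi(Y)\bigr):X\in\R^{m\times n},\ Y\in\R^{n\times n},\ XY^T=C\right\}.
\]
\end{defi}

Let $W=\{\sum_{i\in I}n_i:I\subseteq[s]\}$ be the set of possible widths. For $0\le j\le n$, let $\lceil j\rceil_W$ be the least element of $W$ that is at least $j$. The next statement is a slight extension of \cite[Theorem 2.3]{YBZ24} and \cite[Proposition 2]{LBT23}.

\begin{theorem}\label{thm:rank}
If $C=XY^T$, then $\|X\|_{p,0}$ and $\|Y\|_{p,0}$ are at least $\lceil\rank C\rceil_W$. Both bounds are attained by a factorization with $\|X\|_\op=\|Y\|_\op=\|C\|_\op^{1/2}$. In particular, $G_p^{|\cdot|^0}(C)=\rank C$ if and only if $\rank C\in W$.
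\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{LRMR with FLGSR: Equivalence analysis}\label{sec:equiv}

As in \cite{YBZ24}, assume that \eqref{P} is feasible with optimal value $r\ge1$. Put $k=\lceil r\rceil_W$. For $Z=(X,Y)\in\R^{m\times n}\times\R^{n\times n}$, define
\begin{gather*}
N(Z)=\tfrac12\bigl(\|X\|_{p,0}+\|Y\|_{p,0}\bigr),\qquad G(Z)=\tfrac12\bigl(\Phi(X)+\Phi(Y)\bigr),\\
F(Z)=\bigl(\|\mathscr A(XY^T)-\boldsymbol b\|_2^2-\sigma^2\bigr)_+.
\end{gather*}
Let $D$ be any set of pairs that contains a point with $F=0$ and $N=k$. By Theorem~\ref{thm:rank}, one may take
\[
D_R=\{(X,Y):\|X\|_\op\le R,\ \|Y\|_\op\le R\},\qquad 0<R\le\infty,
\]
whenever \eqref{P} has a solution of spectral norm at most $R^2$. The setting of \cite{YBZ24} is the whole space $D_\infty$. With $\Omega=\{Z\in D:F(Z)=0\}$, the three factorized problems are
\begin{align}
&\min_{Z\in\Omega}\ N(Z),\label{P0}\tag{$\mathrm P_0$}\\
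&\min_{Z\in\Omega}\ G(Z),\label{Pphi}\tag{$\mathrm P_\phi$}\\
&\min_{Z\in D}\ G(Z)+\mu F(Z).\label{Pmu}\tag{$\mathrm P_\mu$}
\end{align}
Our only standing assumption on $\phi$ is
\begin{equation}\label{eq:phi}
\min\{t/\nu,1\}\le\phi(t)\le t^0\qquad\text{for all }t\ge0.
\end{equation}
The capped folded concave functions of \cite{PC21,YBZ24} satisfy \eqref{eq:phi}, because they are concave, vanish at $0$ and equal $1$ on $[\nu,\infty)$. Note that \eqref{eq:phi} remains true, for the same $\phi$, when $\nu$ is increased.

\subsection{Link between problems \eqref{P} and \eqref{P0}}

\begin{theorem}\label{thm:R1}
Every $(X,Y)\in\Omega$ has $\|X\|_{p,0}\ge k$ and $\|Y\|_{p,0}\ge k$, and the optimal value of \eqref{P0} is $k$. This value equals $r$ if and only if $r\in W$. In that case $XY^T$ solves \eqref{P} for every global minimizer $(X,Y)$ of \eqref{P0}. If moreover $D=D_R$, then every solution of \eqref{P} of spectral norm at most $R^2$ arises in this way.
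\end{theorem}
\begin{proof}
On $\Omega$ we have $\rank(XY^T)\ge r$, so Theorem~\ref{thm:rank} gives the lower bounds. The value $k$ is attained by the choice of $D$. If $k=r$, a global minimizer satisfies $\rank(XY^T)\le N(X,Y)=r$, so its product solves \eqref{P}. For the last claim, use the factorization in Theorem~\ref{thm:rank}.
\end{proof}

\subsection{Link between problems \eqref{P0}, \eqref{Pphi} and \eqref{Pmu}}

Let $\Omega_X$ and $\Omega_Y$ be the projections of $\Omega$ onto the two factors. Let $Q_X^j=\{X:\|X\|_{p,0}\le j\}$, and define $Q_Y^j$ likewise. The threshold of \cite{YBZ24} is
\begin{equation}\label{eq:nubar}
\bar\nu=\min_{K\in[k]}\frac1{2K}\min\left\{\dist_p\bigl(\Omega_X,Q_X^{k-K}\bigr),\ \dist_p\bigl(\Omega_Y,Q_Y^{k-K}\bigr)\right\}.
\end{equation}
Write $d(Z)=\dist_p(Z,\Omega)$. The constant $\beta>0$ in R2 is defined by the error bound
\begin{equation}\label{eq:eb}
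d(Z)\le\beta F(Z)\qquad\text{for all }Z\in D.
\end{equation}

\begin{lemma}\label{lem:key}
Let $0<\nu<2\bar\nu$ and $\mu>0$. Suppose that $Z\in D$ satisfies
\begin{equation}\label{eq:near}
d(Z)<2\bar\nu-\nu+\nu\mu F(Z).
\end{equation}
Then $G(Z)+\mu F(Z)\ge k$, with equality if and only if $Z$ is a global minimizer of \eqref{P0}.
\end{lemma}
\begin{proof}
Write $Z=(X,Y)$. Obtain $X'$ from $X$ by setting to zero every group of norm less than $\nu$. Put $K=k-\|X'\|_{p,0}$, an integer that is at most $k$. By \eqref{eq:phi} and the triangle inequality, $\Phi(X)\ge\|X'\|_{p,0}+\|X-X'\|_p/\nu$. Hence
\begin{equation}\label{eq:key}
\nu\bigl(\Phi(X)+\mu F(Z)-k\bigr)\ \ge\ \|X-X'\|_p-K\nu+\nu\mu F(Z).
\end{equation}
If $K\ge1$, then \eqref{eq:nubar} gives $2K\bar\nu\le\dist_p(X',\Omega_X)\le\|X-X'\|_p+d(Z)$. The right side of \eqref{eq:key} is then at least $K(2\bar\nu-\nu)-d(Z)+\nu\mu F(Z)$, which is positive by \eqref{eq:near}. If $K\le0$, the right side is a sum of three nonnegative terms, and it vanishes only when $X=X'$, $K=0$ and $F(Z)=0$.

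Thus $\Phi(X)+\mu F(Z)\ge k$, and equality forces $\|X\|_{p,0}=k$ and $Z\in\Omega$. The same holds for $Y$. Averaging gives $G(Z)+\mu F(Z)\ge k$, with equality only if $Z\in\Omega$ and $N(Z)=k$. Conversely, such a point gives equality, because $G\le N$.
\end{proof}

\begin{theorem}[Equivalence theorem]\label{thm:main}
Let $\phi$ satisfy \eqref{eq:phi}.
\begin{itemize}
\item[(1)] If $0<\nu<2\bar\nu$, then \eqref{P0} and \eqref{Pphi} have the same global minimizers and the same optimal value $k$.
\item[(2)] If in addition \eqref{eq:eb} holds and $\mu>\beta/(2\bar\nu)$, then \eqref{Pmu} also has exactly these global minimizers and this optimal value.
\item[(3)] If $D$ is compact, then $\bar\nu>0$. Moreover, for each $\nu\in(0,2\bar\nu)$ there is $\mu^*\ge0$ such that all three problems have the same global minimizers and optimal value for every $\mu>\mu^*$, whether or not \eqref{eq:eb} holds.
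\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:key}, it suffices to check \eqref{eq:near} on $\Omega$ for (1), and on $D$ for (2) and (3).

(1) On $\Omega$, inequality \eqref{eq:near} reads $0<2\bar\nu-\nu$.

(2) Replace $\nu$ by $\max\{\nu,\beta/\mu\}$. This preserves \eqref{eq:phi} and $\nu<2\bar\nu$. Now $d\le\beta F\le\nu\mu F$ on $D$, which gives \eqref{eq:near}.

(3) The set $\Omega_X$ is compact. For $j<k$, the set $Q_X^j$ is a finite union of subspaces, hence closed, and it misses $\Omega_X$ by Theorem~\ref{thm:R1}. The same holds for $Y$, so $\bar\nu>0$. Inequality \eqref{eq:near} is automatic outside the compact set $B=\{Z\in D:d(Z)\ge2\bar\nu-\nu\}$. On $B$ the continuous function $F$ is positive. So we may take $\mu^*=\max_Bd/(\nu F)$, or $\mu^*=0$ if $B$ is empty.
\end{proof}

In (3), the number $\mu^*$ obtained for $\nu=\bar\nu$ serves for every $\nu\le\bar\nu$ and every $\phi$, again because $\nu$ may be increased in \eqref{eq:phi}.

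\begin{remark}
Discarding the small groups is not a new idea. It is applied to feasible points in the proof of \cite[Theorem 3.3]{YBZ24}; compare \cite{PC21}. The simplification comes from applying it to infeasible points too, and from keeping the margin $2\bar\nu-\nu$ that the integrality of $K$ provides. Within this distance of $\Omega$ one already has $G\ge k$, so the size of the penalty matters only away from $\Omega$. Integrality plays a similar role for the unrelaxed problem in \cite{ZL16}. The device of bounding the factors is taken from \cite{LBT23}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(2) does not need the assumption, made in R2, that \eqref{Pmu} has a global minimizer with a bounded residual. In R2 the parameter $\nu$ is made small by a slope condition $\phi'_-(\nu)>\mu L$, where $L$ is used as a bound on the derivative of $F$ in each factor. If $L$ is a Lipschitz constant of $F$ in each factor near a boundary point of $\Omega$ in $D$, this condition implies ours. Indeed, $F\le2Ld$ then holds at some infeasible point, so \eqref{eq:eb} gives $2\beta L\ge1$. Concavity and $\mu>\beta/\bar\nu$ now yield $1/\nu\ge\phi'_-(\nu)>\beta L/\bar\nu\ge1/(2\bar\nu)$.
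\end{remark}

\begin{remark}\label{rem:R3}
If \eqref{eq:eb} is assumed, then R3 holds for every $\nu$, by the classical exact penalty argument \cite{Cla83,CLP16}. When $\phi$ is Lipschitz, $G$ has a Lipschitz constant $M$. If $v$ is the infimum of \eqref{Pphi}, then on $D$
\[
G+\mu F\ \ge\ v-Md+\mu F\ \ge\ v+(\mu-M\beta)F.
\]
So \eqref{Pphi} and \eqref{Pmu} have the same infimum and the same global minimizers for $\mu>M\beta$.
\end{remark}

\subsection{Necessity of the hypotheses}

Rescaling the factors is a known source of degeneracy in factorized models \cite{HV15}. It has the following effect on the original setting.

\begin{proposition}\label{prop:scale}
Let $D=D_\infty$ and $p>0$. Then $\bar\nu=0$. Moreover, let $\nu,\mu>0$ be arbitrary, and let $\phi$ be continuous and satisfy \eqref{eq:phi}. Then the infima of \eqref{Pphi} and \eqref{Pmu} are at most $k/2$, and some global minimizer of \eqref{P0} minimizes neither problem.
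\end{proposition}
\begin{proof}
Problem \eqref{P0} does not depend on $p$. Take a global minimizer $(X,Y)$, so that $\|X\|_{p,0}=\|Y\|_{p,0}=k$. Then $Z_t=(tX,Y/t)$ is also a global minimizer for every $t>0$. Since $tX\in\Omega_X$ tends to $0\in Q_X^0$ as $t\downarrow0$, we have $\bar\nu=0$. For small $t$, each nonzero group of $Y/t$ has norm at least $\nu$, so
\[
G(Z_t)+\mu F(Z_t)=G(Z_t)=\tfrac12k+\tfrac12\Phi(tX).
\]
This quantity exceeds $k/2$ and tends to $k/2$ as $t\downarrow0$.
\end{proof}

Thus R2 and R4, read literally, hold for every $p>0$ only because no parameters satisfy $\mu>\beta/\bar\nu$ or $0<\nu<\bar\nu$. To make the three problems equivalent one has to restrict the factors. By Theorem~\ref{thm:main}(3), any bound large enough to admit a solution is sufficient.

\begin{example}\label{ex}
Let $m=n=s=1$, $\mathscr A(C)=C$, $\boldsymbol b=1$, $\sigma=0$ and $\phi(t)=\min\{t/\nu,1\}$. Then $k=1$ and $F(x,y)=(xy-1)^2$. Let $D$ be either $\R^2$ or $[-2,2]^2$.
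\begin{itemize}
\item[(a)] \emph{The error bound \eqref{eq:eb} fails.} Every feasible point has $\max\{|x|,|y|\}\ge1$. For $0<t<1$ this gives $d(t,t)\ge1-t$, whereas $F(t,t)=(1-t^2)^2$. Hence $d/F$ is unbounded. On the square, part (3) of Theorem~\ref{thm:main} applies although part (2) does not.
\item[(b)] \emph{R3 is false as stated.} Take $\nu=4$. A feasible point with $\max\{|x|,|y|\}\ge4$ has $G\ge1/2$. Every other feasible point has $G=(|x|+|y|)/8\ge1/4$. So $(1,1)$ is a global minimizer of \eqref{Pphi}. Along $x=y=t$ near $t=1$, the objective of \eqref{Pmu} is $t/4+\mu(t^2-1)^2$, whose derivative at $t=1$ is $1/4$. Hence $(1,1)$ does not minimize \eqref{Pmu} for any $\mu$.
\item[(c)] \emph{The threshold $2\bar\nu$ cannot be increased.} On the square, $\Omega_X=\{x:1/2\le|x|\le2\}$, so $2\bar\nu=1/2$. For every $\nu>1/2$, the feasible point $(1/2,2)$ has $G<1=k$.
\end{itemize}
\end{example}

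\section{Conclusions}

The equivalence of the cardinality, relaxed and penalty forms of LRMR with FLGSR follows from the single estimate \eqref{eq:key}. It holds on any domain containing a solution, with the sharp relaxation threshold $2\bar\nu$, provided that the penalty is large enough away from the feasible set. For unrestricted factors the threshold is zero and the equivalence fails. For bounded factors it holds for all small $\nu$ and large $\mu$. If the minimum rank is a sum of group sizes, the products of the common minimizers solve the LRMR problem.

\appendix

\section{Proof of Theorem \ref{thm:rank}}\label{app}

\begin{proof}
Let $j=\rank C$. If $C=XY^T$, then $X$ has at least $j$ nonzero columns. So $\|X\|_{p,0}$ is an element of $W$ that is at least $j$, and therefore $\|X\|_{p,0}\ge\lceil j\rceil_W$. The same holds for $Y$.

For attainment, choose groups of total width $\lceil j\rceil_W$, and choose $j$ column positions inside them. Take a thin singular value decomposition $C=U\Sigma V^T$, with $\Sigma$ of order $j$. Put the columns of $U\Sigma^{1/2}$ into these positions of $X$ and the columns of $V\Sigma^{1/2}$ into the same positions of $Y$. Set all other columns to zero. Then $XY^T=C$, both factors have spectral norm $\|C\|_\op^{1/2}$, and both $\|X\|_{p,0}$ and $\|Y\|_{p,0}$ are at most $\lceil j\rceil_W$.
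\end{proof}

\end{document}
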